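# Shapes of Confidence Regions for Which Affine Regression Estimators Are Asymptotically Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider joint estimation of $m$ values of a regression function, observed on a fixed plan in i.i.d. Gaussian noise of known variance. The function belongs to a class with a convex compact finite-dimensional cross-section. The confidence region is $\hat s+\delta K$, where $\delta$ is non-random and $K\subset\mathbb R^m$ is a prescribed convex body, not necessarily symmetric. We study the worst ratio, over all such classes and plans, of the size $\delta$ attainable by affine estimators to the minimax size. For fixed $K$, as the confidence level approaches 1, this ratio converges to a geometric constant $\Lambda(K)$. The constant equals 1 if and only if $K$ is an affine image of a product of simplices. For symmetric $K$ it is the absolute projection constant, and so is at most $\sqrt m$. Its supremum over all shapes lies between $(m+2)/6$ and $m$. For every $K$ we also construct piecewise affine estimators for which the ratio tends to 1.

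**Keywords:** non-parametric regression, confidence regions, affine estimation, convex programming, projection constants

## 1. INTRODUCTION

Suppose that a function $f:\mathbb R^k\to\mathbb R$ from a known class $\mathcal F$ is observed through

$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$

where the plan $x_1,\dots,x_n$ is fixed and the $e_i$ are independent $N(0,\sigma^2)$. Let $\operatorname{erfinv}(\epsilon)$ denote the upper $\epsilon$-quantile of $N(0,1)$. Building on Donoho [1994], Juditsky, Nazin, Ljung, Nemirovski [2009] showed that, under a convexity assumption, an affine estimator of a single value $f(x_0)$ gives a confidence interval within the factor $\operatorname{erfinv}(\epsilon/2)/\operatorname{erfinv}(\epsilon)$ of the minimax length. This factor does not depend on the class or the plan, and it tends to 1 as $\epsilon\to0$.

A joint confidence region for several values

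$$s=s(f)=(f(z_1);\dots;f(z_m))$$

has a shape as well as a size. The shape expresses which combinations of errors are acceptable. It need not be symmetric, since overestimation and underestimation may have different costs. We ask: *for which shapes do affine estimators remain asymptotically minimax, and how much do they lose for the others?*

Earlier work on vector targets measures the error in a norm. In deterministic recovery, affine methods are optimal for one functional on a convex set (Sukharev [1986]), and hence for the $\ell_\infty$ norm. Linear methods for other norms have been studied through extension properties of the target space, see Packel [1986] and Creutzig, Wojtaszczyk [2004]. The closest result we know is Proposition 13 of Foucart [2024]. It bounds the loss of affine recovery by $2C$ on convex sets and by $C$ on symmetric convex sets, where $C$ is defined through projection constants. In Gaussian noise, Juditsky, Nemirovski [2018, 2020] prove near-optimality of linear and polyhedral estimates, up to logarithmic factors, for signal sets and norms of special structure. These results give neither the exact loss nor a treatment of non-symmetric shapes. We shall see that dropping symmetry produces new shapes with no loss, and also shapes which are worse than any norm.

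Let $K\subset\mathbb R^m$ be convex and compact, with the origin in its interior. We define the $\epsilon$-risk of an estimator $\hat s=\hat s(y)$ by

$$\mathcal R_\epsilon(\hat s)=\inf\Big\{\delta\ge0:\ \sup_{f\in\mathcal F}P_f\{s(f)\notin\hat s+\delta K\}\le\epsilon\Big\}.$$

We write $\mathcal R^*_\epsilon$ for its infimum over all measurable estimators, and $\mathcal R^A_\epsilon$ for its infimum over affine estimators $\hat s=\Phi y+\varphi_0$. Neither depends on which interior point of $K$ is taken as the origin.

Section 2 states the problem and defines the geometric constant which solves it. Section 3 contains the results and Section 4 the estimators. The proofs are in the appendix.

## 2. PROBLEM STATEMENT

Put $u(f)=(f(x_1);\dots;f(x_n))$. We make the same assumption as in the scalar case.

**Assumption 1.** The cross-section $\mathcal F_n=\{(s(f);u(f)):f\in\mathcal F\}\subset\mathbb R^{m+n}$ is nonempty, convex and compact.

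Let $\kappa_\epsilon(K)$ be the least constant such that

$$\mathcal R^A_\epsilon\le\kappa_\epsilon(K)\,\mathcal R^*_\epsilon$$

for all $n$, all plans, all $\sigma>0$ and all classes satisfying Assumption 1. Our objective is to find its limit as $\epsilon\to0$. The following shapes are of particular interest.

**Norm balls.** If $K=-K$, the risk is a worst-case quantile of the norm of the error. The cube gives simultaneous confidence intervals, and the Euclidean ball gives confidence balls.

**Simplices.** The set

$$K=\Big\{x:\ x_1\le1,\dots,x_m\le1,\ \ \textstyle\sum_jx_j\ge-1\Big\} \tag{2}$$

limits the underestimation of each value and the overestimation of their sum.

**Products of simplices.** Let $P=\Delta_1\times\dots\times\Delta_L$, where each $\Delta_l$ is a standard simplex $\{\lambda\ge0:\sum_j\lambda_j=1\}$ of some dimension. We call $K$ a product of simplices if it is a one-to-one affine image of such a $P$. In the plane these are the triangles and parallelograms. In $\mathbb R^3$ they are the tetrahedra, triangular prisms and parallelepipeds.

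For a nonempty compact $X\subset\mathbb R^m$ let

$$\operatorname{rad}_K(X)=\min\{\delta\ge0:\ X\subset c+\delta K\text{ for some }c\}.$$

A *factorization of size $t$* consists of a product $P$ as above, of any dimension, and affine maps $A:\mathbb R^m\to\operatorname{aff}P$ and $B:\operatorname{aff}P\to\mathbb R^m$ such that

$$B\circ A=\mathrm{Id},\qquad A(K)\subset P,\qquad \operatorname{rad}_K(B(P))\le t. \tag{3}$$

We denote by $\Lambda(K)$ the infimum of the sizes of all factorizations. It is an affine invariant of $K$. Since $B(P)\supset K$, we have $\Lambda(K)\ge1$.

## 3. MAIN RESULTS

Let $\chi_m(\epsilon)$ be the upper $\epsilon$-quantile of the Euclidean norm $|\xi|$ of $\xi\sim N(0,I_m)$. Put

$$r_\epsilon=\operatorname{erfinv}(\epsilon)-\operatorname{erfinv}\big(\tfrac1{m+1}\big).$$

**Theorem 1.** *For every shape $K$ and every $0<\epsilon<1/(m+1)$,*

$$\Lambda(K)\ \le\ \kappa_\epsilon(K)\ \le\ \frac{\chi_m(\epsilon)}{r_\epsilon}\,\Lambda(K). \tag{4}$$

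*The lower bound holds for all $\epsilon<1/2$. In particular, $\kappa_\epsilon(K)\to\Lambda(K)$ as $\epsilon\to0$.*

For $m=1$ we have $\Lambda(K)=1$, $\chi_1(\epsilon)=\operatorname{erfinv}(\epsilon/2)$ and $r_\epsilon=\operatorname{erfinv}(\epsilon)$. The upper bound is then exactly that of Juditsky et al. [2009].

**Theorem 2.**

*(i) $\Lambda(K)=1$ if and only if $K$ is a product of simplices.*

*(ii) $\Lambda(K)\le m$ for every $K\subset\mathbb R^m$. For every $m$ there is a polytope $K\subset\mathbb R^m$ with $\Lambda(K)\ge(m+2)/6$.*

*(iii) If $K=-K$, then $\Lambda(K)$ is the absolute projection constant of the normed space with unit ball $K$.*

Thus affine estimators are asymptotically minimax, uniformly over convex classes and plans, precisely for products of simplices. Every other shape has a worst-case loss which persists however high the confidence level is.

The projection constant is at most $\sqrt m$ (Kadec, Snobar [1971]), so by (ii) the loss for a non-symmetric shape can be of larger order than for any norm. For the Euclidean ball the projection constant is $2\Gamma(\frac m2+1)/(\sqrt\pi\,\Gamma(\frac{m+1}2))$ (Grünbaum [1960], Rutovitz [1965]). The limiting loss is therefore $4/\pi$ for a disc and $3/2$ for a ball in $\mathbb R^3$. For symmetric bodies, (i) reduces to the characterization of parallelepipeds due to Nachbin [1950].

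The loss can always be removed by a piecewise affine estimator.

**Theorem 3.** *Let Assumption 1 hold and $0<\epsilon<1/(m+1)$. Let $K'$ be a polytope with $N$ facets such that $K\subset K'\subset(1+\eta)K$, $\eta\ge0$. Then the piecewise affine estimator of Section 4 satisfies*

$$\mathcal R_\epsilon(\hat s)\le(1+\eta)\,\frac{\operatorname{erfinv}(\epsilon/N^{m+1})}{r_\epsilon}\,\mathcal R^*_\epsilon .$$

For fixed $K$, if $\eta\to0$ slowly enough as $\epsilon\to0$, this factor tends to 1 uniformly in the class and the plan.

The lower bound in (4) concerns the worst class. It is approached by finite-dimensional classes $f=\sum_i\beta_i\psi_i$ with $\beta$ in a simplex. A particular class, such as a Hölder ball, may have a smaller loss.

## 4. CONSTRUCTION OF THE ESTIMATORS

Let $h_X(a)=\max_{x\in X}a^Tx$. We call a finite system $a=(a_1,\dots,a_p)$ of vectors in $\mathbb R^m$ *balanced* if

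$$\sum_ja_j=0,\qquad\sum_jh_K(a_j)\le1.$$

**1) The basic program.** For a balanced system $a$ and $r>0$, solve the convex problem

$$\rho_a(r)=\max\Big\{\sum_ja_j^Ts^j:\ (s^j;u^j)\in\mathcal F_n,\ \ |u^j-w|\le\sigma r,\ \ w\in\mathbb R^n\Big\}. \tag{5}$$

Its dual (see A.1) supplies affine functions $\ell_j(y)=\varphi_j^Ty+c_j$ such that, for all $(s;u)\in\mathcal F_n$ and $e\in\mathbb R^n$,

$$\sum_j\ell_j\equiv\rho_a(r),\qquad \ell_j(u+e)-a_j^Ts\ \ge\ \varphi_j^Te+\sigma r|\varphi_j|. \tag{6}$$

These are upper confidence bounds for the $a_j^Ts$ whose sum does not depend on the data.

**2) The affine estimator.** Write a factorization of size $t$ in coordinates:

$$(Ax)_{lj}=b_{lj}-a_{lj}^Tx,\qquad B\lambda=\sum_{l,j}\lambda_{lj}v_{lj},\qquad B(P)\subset c+tK.$$

By (3),

$$\sum_ja_{lj}=0,\qquad\sum_jb_{lj}=1,\qquad b_{lj}\ge h_K(a_{lj}),\qquad-\sum_{l,j}v_{lj}a_{lj}^T=I. \tag{7}$$

Hence each system $a^l=(a_{lj})_j$ is balanced. Apply step 1 to each of them with $r=\chi_m(\epsilon)$, obtaining functions $\ell_{lj}$. Put $\delta=\max_l\rho_{a^l}(r)$, and increase constant terms so that $\sum_j\ell_{lj}\equiv\delta$ for every $l$. The estimator is

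$$\hat s=\delta c-\sum_{l,j}\ell_{lj}(y)\,v_{lj}, \tag{8}$$

and the confidence region is $\hat s+t\delta K$.

**3) The piecewise affine estimator.** Write $K'=\{x:g_i^Tx\le1,\ i\le N\}$ and let

$$\mathcal M=\Big\{\mu\ge0:\ \sum_i\mu_i=1,\ \ \sum_i\mu_ig_i=0\Big\}. \tag{9}$$

This polytope has at most $\binom N{m+1}$ vertices, each with at most $m+1$ nonzero entries. Since $K'$ is bounded, every index $i$ is in the support of some vertex.

For each vertex $\mu$, apply step 1 to the balanced system $(\mu_ig_i)_{\mu_i>0}$ with $r=\operatorname{erfinv}(\epsilon/N^{m+1})$, obtaining functions $\ell_{\mu i}$. Let $\delta$ be the largest of the optimal values, and put

$$U_i(y)=\min\{\ell_{\mu i}(y)/\mu_i:\ \mu\text{ is a vertex with }\mu_i>0\}.$$

The estimator $\hat s$ is the solution of least Euclidean norm of

$$U_i(y)-g_i^T\hat s\le\delta,\qquad i=1,\dots,N. \tag{10}$$

By (6), $\sum_i\mu_iU_i(y)\le\delta$ at every vertex, and hence on all of $\mathcal M$. By Farkas' lemma, (10) is therefore solvable for every $y$. The confidence region is $\hat s+(1+\eta)\delta K$.

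**Example.** For the simplex (2) one program suffices. Let $a_1,\dots,a_m$ be the coordinate vectors divided by $m+1$, and let $a_0=-\sum_{j\ge1}a_j$. Take $r=\operatorname{erfinv}(\epsilon/(m+1))$ and set

$$\hat s_j=(m+1)\ell_j(y)-\rho_a(r),\qquad j=1,\dots,m.$$

Because $\sum_{j\ge0}\ell_j\equiv\rho_a(r)$, the $m+1$ inequalities $a_j^Ts\le\ell_j(y)$ say exactly that $s\in\hat s+\rho_a(r)K$. By (6), each fails with probability at most $\epsilon/(m+1)$. For $m=1$, (5) is the program of Juditsky et al. [2009].

## APPENDIX. PROOFS

### A.1 Preliminaries

The first lemma is the standard duality for containment under homothety, cf. Brandenberg, König [2013].

**Lemma 1.** *For nonempty compact $X$,*

$$\operatorname{rad}_K(X)=\sup_a\sum_jh_X(a_j),$$

*where $a$ runs over balanced systems. Systems of at most $m+1$ vectors suffice. For a polytope $K'=\{x:g_i^Tx\le1,\ i\le N\}$, with $\mathcal M$ as in (9),*

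$$\operatorname{rad}_{K'}(X)=\max_{\mu\in\mathcal M}\sum_i\mu_ih_X(g_i). \tag{11}$$

*Proof.* If $X\subset c+\delta K$, then $\sum_jh_X(a_j)\le\delta$ for every balanced $a$.

Conversely, let $0\le\delta<\operatorname{rad}_K(X)$. The half-spaces $\{c:g^Tc\ge h_X(g)-\delta\}$, indexed by $g$ with $h_K(g)=1$, have no common point. Finitely many of them have a compact intersection, so by Helly's theorem some $m+1$ of them have no common point. Farkas' lemma gives a probability vector $\mu$ with $\sum_j\mu_jg_j=0$ and $\sum_j\mu_jh_X(g_j)>\delta$. Take $a_j=\mu_jg_j$.

Formula (11) is linear programming duality. ∎

*Proof of (6).* Put

$$c_j(\varphi_j)=\max_{(s;u)\in\mathcal F_n}\,[a_j^Ts-\varphi_j^Tu]+\sigma r|\varphi_j|.$$

With these constants the inequality in (6) holds for any $\varphi_j$. Minimize $\sum_jc_j(\varphi_j)$ subject to $\sum_j\varphi_j=0$. Using the same point of $\mathcal F_n$ for all $j$ shows that the objective is at least $\sigma r\sum_j|\varphi_j|$, so the minimum is attained. The objective equals

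$$\max\Big\{\sum_j[a_j^Ts^j-\varphi_j^T(u^j+e^j)]:\ (s^j;u^j)\in\mathcal F_n,\ |e^j|\le\sigma r\Big\}.$$

By Assumption 1 we may exchange the minimum and the maximum. The infimum over $\varphi$ is $-\infty$ unless all the vectors $u^j+e^j$ coincide. Hence the optimal value is $\rho_a(r)$. ∎

Let $\rho(r)=\sup_a\rho_a(r)$, the supremum being over balanced systems. Each $\rho_a$ is concave and nonnegative on $[0,\infty)$, so

$$\rho(r)/r\ \text{ is nonincreasing.} \tag{12}$$

**Lemma 2.** *If $\epsilon<1/(m+1)$, then $\mathcal R^*_\epsilon\ge\rho(r_\epsilon)$.*

*Proof.* Let $0<r<r_\epsilon$ and $0\le\delta<\rho(r)$. By (5) and Lemma 1, there is $w$ for which the set $\{s:(s;u)\in\mathcal F_n,\ |u-w|\le\sigma r\}$ has radius greater than $\delta$. By Lemma 1 again, there are at most $m+1$ points $(s^j;u^j)\in\mathcal F_n$ with $|u^j-w|\le\sigma r$ such that no translate of $\delta K$ contains all the $s^j$.

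For any estimator, the events $\{s^j\notin\hat s+\delta K\}$ therefore cover $\mathbb R^n$. One of them has probability at least $1/(m+1)$ under $N(w,\sigma^2I)$. By the Neyman–Pearson lemma, its probability under $N(u^j,\sigma^2I)$ is at least

$$P\Big\{N(0,1)>\operatorname{erfinv}\big(\tfrac1{m+1}\big)+r\Big\}>\epsilon.$$

Thus $\mathcal R^*_\epsilon\ge\rho(r)\ge(r/r_\epsilon)\rho(r_\epsilon)$. Let $r\uparrow r_\epsilon$. ∎

Together with (12), this gives

$$\rho(r)\le(r/r_\epsilon)\,\mathcal R^*_\epsilon\qquad\text{for }r\ge r_\epsilon. \tag{13}$$

### A.2 The upper bound in Theorem 1, and Theorem 3

Consider the estimator (8), with $r=\chi_m(\epsilon)\ge r_\epsilon$. By (7),

$$s-\hat s=\sum_{l,j}\big(\ell_{lj}(y)-a_{lj}^Ts\big)v_{lj}-\delta c.$$

If $y=u+e$ with $|e|\le\sigma r$, the coefficients in brackets are nonnegative by (6), and for each $l$ they sum to $\delta$. Hence

$$s-\hat s\in\delta(B(P)-c)\subset t\delta K.$$

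The estimator has the form $\Phi y+\varphi_0$. It does not change if $e$ is replaced by its projection on the row space of $\Phi$, which has dimension at most $m$. This projection has norm at most $\sigma r$ with probability at least $1-\epsilon$. Therefore $\mathcal R^A_\epsilon\le t\delta\le t\rho(r)$. Apply (13) and let $t\downarrow\Lambda(K)$.

For the estimator (10), there are at most $(m+1)\binom N{m+1}\le N^{m+1}$ inequalities $\mu_ig_i^Ts\le\ell_{\mu i}(y)$. By (6), each fails with probability at most $\epsilon/N^{m+1}$. When all hold, $g_i^T(s-\hat s)\le\delta$ for every $i$, so

$$s-\hat s\in\delta K'\subset(1+\eta)\delta K.$$

Since $\delta\le\rho(\operatorname{erfinv}(\epsilon/N^{m+1}))$, Theorem 3 follows from (13). ∎

### A.3 Difficult classes

Let $\theta_1,\dots,\theta_N$ be a balanced system and let $v_1,\dots,v_N\in\mathbb R^m$. Let $\Theta$ be the matrix with rows $\theta_i^T$, and $V$ the matrix with columns $v_i$. Let $\Delta\subset\mathbb R^N$ be the standard simplex, with vertices $\mathbf e_i$. Define

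$$C(\beta)=\{V\beta':\ \beta'\in\Delta,\ \beta'-\beta\in\operatorname{Im}\Theta\},\qquad D=\sup_{\beta\in\Delta}\operatorname{rad}_K(C(\beta)).$$

**Lemma 3.** *The supremum defining $D$ is attained. For any $\epsilon<1/2$ and $\eta>0$ there are a plan, a class satisfying Assumption 1, and $\sigma>0$ such that*

$$\mathcal R^A_\epsilon\ge\sum_i\theta_i^Tv_i,\qquad\mathcal R^*_\epsilon\le D+\eta.$$

*Proof.* Let $Q$ be the orthogonal projector in $\mathbb R^N$ with kernel $\operatorname{Im}\Theta$. Take $n=N$ and distinct points $z_j,x_i$. Choose functions $\psi_i$ with $s(\psi_i)=v_i$ and $u(\psi_i)=Q\mathbf e_i$. The class $\{\sum_i\beta_i\psi_i:\beta\in\Delta\}$ has cross-section $\{(V\beta;Q\beta):\beta\in\Delta\}$.

*Affine estimators.* Suppose that $\Phi y+\varphi_0$ has risk less than $\delta$. Its mean error at $\psi_i$ is $v_i-\Phi Q\mathbf e_i-\varphi_0$. This vector belongs to $\delta K$: otherwise, by separation and symmetry of the noise, the error would miss $\delta K$ with probability at least $1/2$. Consequently,

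$$\delta\ge\sum_i\theta_i^T(v_i-\Phi Q\mathbf e_i-\varphi_0)=\sum_i\theta_i^Tv_i-\operatorname{tr}(Q\Theta\Phi)=\sum_i\theta_i^Tv_i.$$

*Arbitrary estimators.* Put $C^\tau(w)=\{V\beta:\beta\in\Delta,\ |Q\beta-w|\le\tau\}$, so that $C^0(Q\beta)=C(\beta)$. Suppose that $w_\nu\to w$, $\tau_\nu\to0$, and the sets $C^{\tau_\nu}(w_\nu)$ are nonempty. By compactness of $\Delta$, the set $C^0(w)$ is nonempty, and any neighbourhood of it eventually contains these sets.

It follows that $D$ is attained, and that for some $\tau>0$ every nonempty $C^\tau(w)$ has radius at most $D+\eta$. Round $y$ to a point $w$ of a fixed lattice with $|y-w|\le\tau/2$, and choose $\hat s$ with $C^\tau(w)\subset\hat s+(D+\eta)K$. If $\sigma\chi_N(\epsilon)\le\tau/2$, then $s\in C^\tau(w)$ with probability at least $1-\epsilon$. ∎

Combining Lemma 3 with the upper bound in (4) and letting $\epsilon,\eta\to0$, we obtain

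$$\sum_i\theta_i^Tv_i\le\Lambda(K)\,D. \tag{14}$$

**Lemma 4.** *Suppose that a balanced system $(\theta_i)$ and an $m\times m$ matrix $M$ satisfy*

$$\operatorname{rad}_K(MX)\le\sum_ih_X(\theta_i)\quad\text{for all nonempty compact }X. \tag{15}$$

*Then $\kappa_\epsilon(K)\ge-\operatorname{tr}M$ for all $\epsilon<1/2$, and $\Lambda(K)\ge-\operatorname{tr}M$.*

*Proof.* Taking $X=\{0,x\}$ shows that $\Theta x=0$ implies $Mx=0$. Hence $M=-V\Theta$ for some $V$, and $\sum_i\theta_i^Tv_i=-\operatorname{tr}M$.

For $\beta\in\Delta$ let $X=\{x\perp\ker\Theta:\ \Theta x\le\beta\}$. The entries of $\Theta x$ sum to zero, so $X$ is compact and $C(\beta)=V\beta+MX$. By (15), this set has radius at most $\sum_i\beta_i=1$. Thus $D\le1$, and the claims follow from Lemma 3 and (14). ∎

### A.4 The lower bound in Theorem 1

We construct a matrix satisfying (15) by a one-sided version of trace duality and of the domination argument of Pietsch [1967].

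Let $\mathcal G$ be the set of matrices $G=-\sum_{l,j}v_{lj}a_{lj}^T$ such that each system $(a_{lj})_j$ is balanced and the Minkowski sum of the finite sets $\{v_{lj}\}_j$ has radius at most 1. Concatenating two representations, with the vectors $v_{lj}$ multiplied by $\tau$ and $1-\tau$, shows that $\mathcal G$ is convex. It contains all sufficiently small rank-one matrices, and hence a neighbourhood of 0.

If $I/t\in\mathcal G$, there is a factorization of size $t$. Indeed, choose $b_{lj}$ as in (7), multiply the $v_{lj}$ by $t$, and adjust $B$ by a constant.

Fix $0<t<\Lambda(K)$. Then $I/t\notin\mathcal G$, so separation gives a matrix $M$ with

$$-\operatorname{tr}M=t,\qquad-\operatorname{tr}(MG)=\sum_{l,j}a_{lj}^TMv_{lj}\le1\quad\text{for all }G\in\mathcal G.$$

Given compact sets $X_1,\dots,X_L$ and balanced systems $(a_{lj})_j$, choose $v_{lj}\in X_l$ to maximize $a_{lj}^TMv_{lj}$. Homogeneity and Lemma 1 yield

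$$\sum_l\operatorname{rad}_K(MX_l)\le\operatorname{rad}_K\Big(\sum_lX_l\Big). \tag{16}$$

Let $\eta>0$ and take a polytope $K'=\{x:g_i^Tx\le1\}$ with $K\subset K'\subset(1+\eta)K$. Then $\operatorname{rad}_K\le(1+\eta)\operatorname{rad}_{K'}$. Apply (16) to the sets $\tau_lX_l$, where $\tau$ is any probability vector. By (11) and additivity of support functions,

$$\max_{\mu\in\mathcal M}\ \sum_l\tau_l\Big[(1+\eta)\sum_i\mu_ih_{X_l}(g_i)-\operatorname{rad}_K(MX_l)\Big]\ge0.$$

By the minimax theorem, some $\mu\in\mathcal M$ makes all $L$ brackets nonnegative. These are closed conditions on the compact set $\mathcal M$, so a single $\mu$ works for all compact sets $X$.

Thus (15) holds for the matrix $M/(1+\eta)$ and the balanced system $\theta_i=\mu_ig_i$. Lemma 4 gives $\kappa_\epsilon(K)\ge t/(1+\eta)$. Let $\eta\downarrow0$ and $t\uparrow\Lambda(K)$. Finally, $\chi_m(\epsilon)/r_\epsilon\to1$ as $\epsilon\to0$, since both terms are asymptotic to $\sqrt{2\ln(1/\epsilon)}$. ∎

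### A.5 Proof of Theorem 2

**(i)** A product of simplices has a factorization of size 1. Conversely, suppose that $\Lambda(K)=1$.

Call a boundary point of $K$ *regular* if it has a unique supporting hyperplane. Call the outer normal $g$ at such a point, scaled so that $h_K(g)=1$, a *regular normal*. Let $g_1,\dots,g_N$ be distinct regular normals, at regular points $v_1,\dots,v_N$. Suppose that $\sum_i\mu_ig_i=0$ for a strictly positive probability vector $\mu$, and put $\theta_i=\mu_ig_i$.

Then $\sum_i\theta_i^Tv_i=1$. By (14), some $\beta\in\Delta$ has $\operatorname{rad}_K(C(\beta))\ge1$. Put

$$J=\{i:\ \mathbf e_i-\beta\in\operatorname{Im}\Theta\}.$$

*Step 1: $0\in\operatorname{conv}\{g_i:i\in J\}$.* Let $\beta'\in\Delta$ be such that $V\beta'$ lies on the boundary of $K$. A supporting hyperplane at this point contains every $v_i$ with $\beta'_i>0$. Since these points are regular and have distinct normals, $\beta'$ is a vertex of $\Delta$. Therefore each vertex of the polytope $C(\beta)$ is either interior to $K$ or equal to some $v_i$ with $i\in J$.

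If the claim failed, there would be $d$ with $g_i^Td<0$ for all $i\in J$. By regularity, $C(\beta)+\tau d$ would lie in the interior of $K$ for small $\tau>0$. Its radius would then be less than 1, a contradiction.

*Step 2: the normals split into simplices.* For $i,i'\in J$ we have $\mathbf e_i-\mathbf e_{i'}\in\operatorname{Im}\Theta=(\ker\Theta^T)^\perp$. So in every linear relation $\sum_{i\le N}\tau_i\theta_i=0$ the coefficients are constant on $J$. By Step 1 there is a nonzero relation supported on $J$. We conclude that:

- $\sum_{i\in J}\theta_i=0$, and up to scale this is the only relation among these vectors;
- their span meets the span of the remaining $\theta_i$ only at 0;
- the remaining $\theta_i$ sum to zero.

Rescale the remaining vectors and repeat the argument. This partitions the indices into groups $J_1,\dots,J_L$ whose spans $E_l$ form a direct sum, with $|J_l|=\dim E_l+1$. Each set

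$$S_l=\{x\in E_l:\ g_i^Tx\le1,\ i\in J_l\}$$

is a simplex. In particular $N\le2m$.

*Step 3: conclusion.* A convex body is the intersection of its supporting half-spaces at regular points (Rockafellar [1970], Theorem 18.8). As $K$ is bounded, some finite set of regular normals positively spans $\mathbb R^m$. Every finite set of regular normals containing it has a strictly positive linear relation, and so has at most $2m$ elements by Step 2.

Hence there are finitely many regular normals, and Step 2 applies to all of them together. The map sending $x$ to the list of its orthogonal projections on $E_1,\dots,E_L$ is then a linear isomorphism, and it takes $K$ onto $S_1\times\dots\times S_L$.

**(ii)** By John's theorem (see Ball [1992]), after an affine change of coordinates $K$ contains the Euclidean unit ball, and there are unit vectors $g_i$ and weights $c_i>0$ with

$$h_K(g_i)=1,\qquad\sum_ic_ig_i=0,\qquad\sum_ic_ig_ig_i^T=I.$$

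Taking traces gives $\sum_ic_i=m$. The choice $b_i=c_i/m$, $a_i=c_ig_i/m$, $v_i=-mg_i\in mK$ is a factorization of size $m$ through one simplex. So $\Lambda(K)\le m$.

For the lower bound we may assume $m\ge2$. Let $q=\lfloor(m+1)/3\rfloor$, and split the coordinates of $\mathbb R^{4q}$ into $q$ blocks of four. Put

$$H=\Big\{x:\ \sum_{j,i}x_{ji}=0,\quad x_{j1}+x_{j2}=x_{j3}+x_{j4}\ \ (j\le q)\Big\},$$

$$K_0=\{x\in H:\ x_{ji}\le1\text{ for all }j,i\}.$$

This is a convex body in the $(3q-1)$-dimensional space $H$; geometrically it is a join of $q$ squares. The space $H^\perp$ is spanned by the all-ones vector and the $q$ block vectors $(1,1,-1,-1)$.

Let $S$ interchange the coordinates $1\leftrightarrow2$ and $3\leftrightarrow4$ in every block. It is orthogonal, has trace zero, and fixes $H^\perp$ pointwise. So it preserves $H$, and

$$\operatorname{tr}(S|_H)=-(q+1).$$

For $K_0$, the set $\mathcal M$ of (9) consists of the probability vectors in $H^\perp$. On block $j$ their entries are $\frac1{4q}\pm t_j$. Being nonnegative, these entries are at most $\frac2{4q}$.

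Let $X\subset H$ be compact with $0\in X$, and put $w_{ji}=\max_{x\in X}x_{ji}\ge0$. Since $S$ permutes coordinates, (11) gives

$$\operatorname{rad}_{K_0}(SX)\le\frac2{4q}\sum_{j,i}w_{ji}.$$

Both sides are invariant under translations of $X$ within $H$, so the condition $0\in X$ can be dropped. This is (15) for $M=\frac12S|_H$ and the balanced system of coordinate functionals divided by $4q$. By Lemma 4,

$$\Lambda(K_0)\ge\frac{q+1}2\ge\frac{m+2}6.$$

To reach dimension $m$, multiply $K_0$ by a cube of dimension $m-3q+1$. This cannot decrease $\Lambda$: a factorization for the product, composed with the coordinate inclusion and projection, is one for $K_0$.

**(iii)** Let $K=-K$. The absolute projection constant $\lambda(K)$ is the infimum of $\|A\|\,\|B\|$ over linear factorizations $BA=I$ through spaces $\ell_\infty^N$ (Tomczak-Jaegermann [1989]). A cube is a product of segments, so $\Lambda(K)\le\lambda(K)$.

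Conversely, take a factorization of size $t$, in the notation of (7). Put $\bar v_l=\sum_jb_{lj}v_{lj}$ and $g_{lj}=a_{lj}/b_{lj}$. If $b_{lj}=0$, then $a_{lj}=0$ and we put $g_{lj}=0$. Define linear maps

$$(A'x)_{lj}=-g_{lj}^Tx,\qquad B'\zeta=\sum_{l,j}\zeta_{lj}\,b_{lj}(v_{lj}-\bar v_l).$$

By (7) and the symmetry of $K$, we have $B'A'=I$, and $A'$ maps $K$ into the unit cube.

The mean absolute deviation of a random variable about its mean is at most half its range. Hence for every $\theta\in\mathbb R^m$,

$$\sum_{l,j}b_{lj}\,|\theta^T(v_{lj}-\bar v_l)|\le\frac12\sum_l\Big(\max_j\theta^Tv_{lj}-\min_j\theta^Tv_{lj}\Big)=\frac{h_{B(P)}(\theta)+h_{B(P)}(-\theta)}2\le t\,h_K(\theta).$$

The left-hand side is the support function of the image of the unit cube under $B'$. That image therefore lies in $tK$, and $\lambda(K)\le t$. ∎
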